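# Convex Bandits and Optimal Switching Regret Without Prior Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a polynomial-time algorithm for adversarial bandit convex optimization whose expected regret against every comparator sequence with $S$ segments is $\widetilde O(d^{3/2}\sqrt{ST})$, for all $S$ simultaneously. For general convex losses, the previous $\sqrt{ST}$ bound had a factor $d^{5/2}$, required $S$ as input, and was not computable in polynomial time. The previous efficient bound grew as $S^{1/4}T^{3/4}$ [LBZ+25].

The result follows from a reduction that makes no use of convexity. Any bandit algorithm with expected regret $C\sqrt n$ against each fixed action, under adaptively chosen losses, can be turned into one with switching regret $\widetilde O(C\sqrt{ST})$ for unknown $S$ against an oblivious adversary. We also obtain the optimal rates in the total variation of the losses and in the path length of the comparator, without knowing either.

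# 1 Introduction

In bandit convex optimization, a player repeatedly picks a point $x_t$ in a convex body $K\subset\mathbb R^d$. It then sees only a possibly noisy value of an unknown convex loss $f_t:K\to[0,1]$ at that point. When the losses drift, no single point is a good benchmark, and one studies the *switching regret*

$$\mathsf{Reg}(S)\stackrel{\rm def}{=}\sup_{y_1,\dots,y_T}\ \mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(y_t)\big).$$

The supremum is over sequences in $K$ that change at most $S-1$ times.

The static case $S=1$ has a long history [FKM05, BLE17, Lat20, FHLM24]. Its best known bound is $\widetilde O(d^{3/2}\sqrt T)$, due to Bakhtiari, Jamieson, Lattimore and Ratliff [BJLR26].

For general $S$, Liu, Baudry, Zimmert, Rebeschini and Akhavan [LBZ+25] obtained $\widetilde O(d^{5/2}\sqrt{ST})$ with an inefficient algorithm, and the rate $S^{1/4}T^{3/4}$ with an efficient one. Both are tuned using $S$. This leaves two questions. Can the rate $\sqrt{ST}$ be reached in polynomial time? Can it be reached without knowing $S$? One algorithm answers both.

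**Theorem 1.** *Suppose $\mathbb B\subseteq K\subseteq D\mathbb B$, where $\mathbb B$ is the unit ball. There is an algorithm that, for every fixed sequence of convex losses $f_t:K\to[0,1]$, satisfies*

$$\mathsf{Reg}(S)\le O\big(d^{3/2}\sqrt{ST}\,\log^{11}(2dDT)\big)\qquad\text{for all } S\in[T].$$

*It uses $\mathrm{poly}(d,T,\log D)$ arithmetic operations, random draws, and projections onto $K$ in ellipsoidal norms.*

The losses need not be Lipschitz, smooth or strongly convex. After an affine change of coordinates one may take $D=d$. The projections are convex quadratic programs over $K$, as in the online Newton step.

Theorem 1 is an instance of a statement about arbitrary bandit problems. Informally, a *$C$-learner* has expected regret $C\sqrt n$ against each fixed action, even if the losses are chosen adaptively (see Section 2).

**Theorem 2.** *Given a $C$-learner for any action set and loss class, there is an algorithm that, for every fixed loss sequence, satisfies*

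$$\mathsf{Reg}(S)\le O\big(C\sqrt{ST}\log^7(2T)\big)\qquad\text{for all }S\in[T].$$

*In each round it runs one step of one copy of the learner, plus $\mathrm{polylog}(T)$ further operations.*

## 1.1 Switching Regret with Bandit Feedback

With full information, one tracks a moving comparator by restarting copies of a static algorithm on dyadic intervals and aggregating them [DGS15]. With bandit feedback, a copy learns only when it is played, and playing it may be costly. The right amount of exploration depends on $S$.

**Previous Work.** For finitely many arms and known $S$, the optimal rate goes back to [ACFS02]. Luo, Zhang, Zhao and Zhou [LZZZ22] obtained it for linear losses on certain $\ell_p$ balls.

Adaptation to unknown non-stationarity was first achieved in stochastic environments [AGO19]. There, Wei and Luo [WL21] gave a black-box reduction for optimistic algorithms. Against an adaptive adversary, the rate $\sqrt{ST}$ cannot hold for all $S$ at once [MZ21].

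The closest result to Theorem 2 is by Zhang [Zha26], who obtained this rate for finitely many arms and an oblivious adversary.

| Paper | Losses | Efficient? | Unknown $S$? | Regret, up to logarithms |
|---|---|---|---|---|
| [ACFS02] | $k$ arms | yes | no | $\sqrt{kST}$ |
| [Zha26] | $k$ arms | yes | yes | $\sqrt{kST}$ |
| [LZZZ22] | linear, $\ell_p$ balls | yes | no | $\sqrt{dST}$ |
| [LBZ+25] | convex | yes | no | $\sqrt d\,S^{1/4}T^{3/4}$ |
| [LBZ+25] | convex | no | no | $d^{5/2}\sqrt{ST}$ |
| **[this paper]** | convex | yes | yes | $d^{3/2}\sqrt{ST}$ |

Table 1: Switching regret under bandit feedback.

**Our Techniques.** The proof has three parts.

1. **Mixing learners.** We combine copies of the learner by a linear reward-inaction update [NT89, ZM24] with fixed share [HW98]. A copy played with probability $w$ receives a bonus proportional to $1/w$, which cancels the cost of its reduced feedback. Such cancellations appear in corralling [ALNS17, FGMZ20, LZZZ22]. We avoid modifying the learner by keeping one copy for each scale of $w$, as in [JLR+23].

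2. **Paying for exploration.** We use the architecture of [Zha26]: a slow main learner, dyadic subroutines with random rates, and a doubling of the main rate once the subroutines have gained enough. Our subroutines are *duels*, which stop at their first win. Their analysis needs only expectations, so it applies to a black-box learner with no concentration guarantee.

3. **A potential with linear growth.** Our convex learner uses Gaussian gradient and Hessian estimates [LG23, FHLM24], with second-order terms measured in local norms [AHR12, ALO15]. Its potential grows linearly, so a single inequality covers every comparator, however distant. The static rate $d^{3/2}$ is already known [BJLR26]. We give a separate proof because we need efficiency and validity under adaptive losses together.

## 1.2 Extensions

**Dynamic Regret.** Let $\Delta=\sum_{t\ge2}\sup_x|f_t(x)-f_{t-1}(x)|$ and $P=\sum_{t\ge 2}|y_t-y_{t-1}|$.

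**Corollary 3.** *Against every sequence $y_1,\dots,y_T$ in $K$, the algorithm of Theorem 1 has expected regret $\widetilde O(d^{3/2}\sqrt T+d\,\Delta^{1/3}T^{2/3})$. If the losses are $G$-Lipschitz, $\Delta$ may be replaced by $GP$.*

**Optimality.** Appendix B shows that the dependence on $S,\Delta,P$ and $T$ is optimal up to logarithms. We do not determine the optimal power of $d$: for $S=1$, Rajaraman and Han [RH26] prove a lower bound with $d^{4/3}$. Our bounds hold in expectation, and we have not optimized the logarithms.

# 2 Preliminaries

A bandit problem consists of an action set and a class of $[0,1]$-valued losses that contains a constant function. On playing $x_t$, the player observes $Y_t\in[0,1]$, drawn from a law with mean $f_t(x_t)$. An *oblivious* adversary fixes all losses and laws in advance. An *adaptive* adversary chooses those of round $t$ knowing all the randomness of earlier rounds.

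A learner draws an action from its current state using fresh randomness, and then updates the state. To *consult* a learner is to draw an action and leave the state unchanged.

**Definition 2.1.** For $C\ge1$, a *$C$-learner* is a family $(\mathcal B_n)_{n\le T}$ of learners such that, for every fixed action $y$ and every adaptive adversary, $\mathcal B_n$ satisfies

$$\mathbb E\sum_{t\le n}\big(f_t(x_t)-f_t(y)\big)\le C\sqrt n.$$

**Dyadic Intervals.** By padding with constant losses, we assume $T\ge2$ is a power of two. Put $N=1+\log_2T$. Each round lies in $N$ dyadic intervals, and each interval is a disjoint union of at most $2N$ dyadic intervals.

**Rates.** Define

$$\alpha_j=\frac{2^j}{C\sqrt T},\qquad \beta_j=8C^2\alpha_j,$$

and let $J$ be the largest index with $\beta_J\le1/N$. We may assume $J\ge0$, since otherwise $T\le 8NC\sqrt T$ and Theorem 2 is trivial. Note that $J<N$.

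Below, $(\alpha,\beta)$ always denotes a pair $(\alpha_j,\beta_j)$ with $0\le j\le J$. In particular, $8\alpha\le\beta\le1/2$ and $2/\beta\le T$.

**Calls.** Our procedures are not called in every round. Whether one is called in round $t$, or has been stopped, may depend on anything that precedes its own draw in that round. Inequalities between conditional expectations can therefore be summed over its calls.

# 3 Regret Minimization over Bandit Learners

**The Mixer.** A *mixer* has $k$ arms, where $2\le k\le N$, and each arm can propose an action. It keeps a probability vector $w$ whose entries are at least $\beta/2$. When called, it draws an arm $a\sim w$, plays that arm's proposal, observes $Y$, and sets

$$w_i'=w_i+\alpha\big[(1-Y)(\mathbb 1[a=i]-w_i)+\beta(1-kw_i)\big].\tag{3.1}$$

The weights still sum to one, and $w_i'\ge(1-2\alpha)w_i+\alpha\beta\ge\beta/2$.

Let $\ell_i$ be the conditional expected loss of arm $i$'s proposal, and let $\bar\ell=\sum_iw_i\ell_i$.

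**Lemma 3.1.** *In each call, conditionally on the past, every arm $i$ satisfies*

$$\bar\ell-\ell_i+\beta\Big(\frac1{2w_i}-k\Big)\ \le\ \frac1\alpha\,\mathbb E\ln\frac{w_i'}{w_i}\ \le\ \bar\ell-\ell_i+\beta\Big(\frac1{w_i}-k\Big).$$

*Proof.* Let $\xi=w_i'/w_i-1$, so that $\xi\ge-2\alpha\ge-1/2$. By (3.1), $\mathbb E\xi/\alpha$ equals the right-hand side. Moreover,

$$\mathbb E\xi^2\le2\alpha^2\Big[\frac{1-w_i}{w_i}+\max\Big\{\frac{\beta^2}{w_i^2},\beta^2k^2\Big\}\Big]\overset{①}{\le}\frac{4\alpha^2}{w_i}\overset{②}{\le}\frac{\alpha\beta}{2w_i}.$$

Here ① uses $w_i\ge\beta/2$, $\beta\le1/2$ and $\beta k\le1$, and ② uses $8\alpha\le\beta$. Now apply $\xi-\xi^2\le\ln(1+\xi)\le\xi$. □

**The Wrapper.** A *wrapper* is an arm built from the $C$-learner. For each level $\lambda\in\{0,\dots,N-1\}$ it holds a copy of $\mathcal B_{n_\lambda}$, where

$$n_\lambda=\big\lceil(4C/(\beta2^\lambda))^2\big\rceil\le \lceil T/4\rceil.$$

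When the wrapper has weight $w_i$, its proposal comes from the copy at level $\lambda=\lceil\log_2(1/w_i)\rceil$. If the wrapper is played, that copy is updated with probability $2^{-\lambda}/w_i$, and is otherwise left unchanged. After $n_\lambda$ updates, the copy is replaced by a fresh one.

**Theorem 3.2.** *Suppose arm $i$ has just been reset to a fresh wrapper. Let $\mathcal R$ be the calls of the mixer from this moment until a stopping time, with no further reset of arm $i$. Then, conditionally on the past, every fixed action $y$ satisfies*

$$\mathbb E\sum_{t\in\mathcal R}\big(\bar\ell_t-f_t(y)\big)\le\frac{2N}\alpha+k\beta\,\mathbb E|\mathcal R|.$$

*Proof.* Let $\mathcal R_\lambda$ be the calls in which arm $i$ is at level $\lambda$. Each of them updates the level-$\lambda$ copy with probability exactly $2^{-\lambda}$. The coins deciding this can be tossed before the copy draws its action.

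For a single copy, the rounds in which it is updated therefore form a game against an adaptive adversary, who simulates everything else. If we stop early, this adversary completes the game with constant losses. Thus each copy that is started contributes at most $C\sqrt{n_\lambda}$ in expectation.

The expected number of copies started is at most $1+2^{-\lambda}\mathbb E|\mathcal R_\lambda|/n_\lambda$. Hence

$$\mathbb E\sum_{t\in\mathcal R_\lambda}(\ell_{t,i}-f_t(y))=2^\lambda\,\mathbb E\sum_{\text{updates}}(f_t(x_t)-f_t(y))\le2^\lambda C\sqrt{n_\lambda}+\frac{C}{\sqrt{n_\lambda}}\mathbb E|\mathcal R_\lambda|.$$

At level $\lambda$ we have $2^\lambda<2/w_{t,i}\le4/\beta$. So for every level that can occur,

$$2^\lambda C\sqrt{n_\lambda}\le \frac{4C^2}\beta+\frac{4C}\beta\le\frac1\alpha,\qquad \frac C{\sqrt{n_\lambda}}\le\frac{\beta2^\lambda}4\le\frac\beta{2w_{t,i}}.$$

Summing over the levels gives

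$$\mathbb E\sum_{t\in\mathcal R}\Big(\ell_{t,i}-f_t(y)-\frac\beta{2w_{t,i}}\Big)\le\frac N\alpha.$$

Telescoping the left inequality of Lemma 3.1 gives

$$\mathbb E\sum_{t\in\mathcal R}\Big(\bar\ell_t-\ell_{t,i}+\frac\beta{2w_{t,i}}\Big)\le\frac{\ln(2/\beta)}\alpha+k\beta\,\mathbb E|\mathcal R|.$$

Add the last two inequalities and use $\ln(2/\beta)\le N$. □

# 4 Warm-Up: A Known Number of Switches

Let $\mathtt{Tracker}(\alpha)$ be a mixer with $N$ wrappers and uniform initial weights. For $i=0,\dots,N-1$, wrapper $i$ is reset whenever a dyadic interval of length $2^i$ begins. Resets do not change the weights.

Let $m_t$ be the conditional expected loss of an action drawn from the tracker in round $t$.

Suppose the tracker starts in round $s$, and let $\mathcal R$ be its calls up to a stopping time. A comparator with $S$ segments is constant on each of at most $2NS$ dyadic intervals that partition $[s,T]$. Applying Theorem 3.2 on each of them yields

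$$\mathbb E\sum_{t\in\mathcal R}\big(m_t-f_t(y_t)\big)\le\frac{4N^2S}\alpha+N\beta\,\mathbb E|\mathcal R|.\tag{4.1}$$

If $S$ is known, we call the tracker in every round with $\alpha\approx\sqrt{S/T}/C$. This gives regret $O(N^2C\sqrt{ST})$.

# 5 An Unknown Number of Switches

When $S$ is unknown, we start at the smallest rate. We raise it only after outperforming the tracker by enough to pay for the increase.

**Duels.** $\mathtt{Duel}(\alpha)$ is a mixer with two arms. Arm $0$ consults the tracker, and arm $1$ is a fresh wrapper. The initial weights are $(1-\beta/2,\beta/2)$. The duel *wins*, and closes, as soon as $w_1\ge1/2$.

**Lemma 5.1.** *Let $\mathcal R$ be the calls of a duel until it wins or is otherwise closed. For every fixed $y$,*

$$\mathbb E\sum_{t\in\mathcal R}(\bar\ell_t-m_t)\le2\beta\,\mathbb E|\mathcal R|+\frac\beta\alpha-\frac{\Pr[\text{win}]}{2\alpha},\tag{5.1}$$

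$$\mathbb E\sum_{t\in\mathcal R}(m_t-f_t(y))\le2\beta\,\mathbb E|\mathcal R|+\frac{3N}\alpha.\tag{5.2}$$

*Proof.* Initially $\ln w_0\ge-\beta$, and at the end $\ln w_0\le-\frac12\mathbb 1[\text{win}]$. Telescoping the left inequality of Lemma 3.1 for arm $0$ proves (5.1).

Before each call we have $w_0>1/2$, and at the end $w_0\ge1/4$. The right inequality of Lemma 3.1 therefore gives

$$\mathbb E\sum_{t\in\mathcal R}(m_t-\bar\ell_t)\le\frac{\ln4}\alpha\le \frac N\alpha.$$

Adding Theorem 3.2 for arm $1$ proves (5.2). □

**The Algorithm.** We run epochs $j=0,1,\dots,J$. Epoch $j$ begins with a fresh $\mathtt{Tracker}(\alpha_j)$, no duels, and zero credit. Each round proceeds as follows.

1. For each dyadic interval $I$ that begins in this round, draw an integer $i\ge0$ with probability $2^{-i-1}$. If $j+i\le J$ and $|I|\ge1/\alpha_{j+i}$, open $\mathtt{Duel}(\alpha_{j+i})$ for $I$. It closes at the end of $I$ at the latest.
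2. Toss a fair coin. On heads, call the tracker. On tails, choose uniformly one of the $N$ dyadic intervals containing the round. Call its duel if it has an open one. Otherwise consult the tracker and play that action.
3. If a duel of rate $\alpha$ wins, add $1/\alpha$ to the credit. If $j<J$ and the credit has reached $Q_j\stackrel{\rm def}{=}8N^2\beta_jT$, close all duels and end the epoch.

Copies of the learner are initialized only when first used, which gives the running time stated in Theorem 2.

Fix a comparator with $S$ segments. Let $j^*$ be the least index with $2^{j^*}\ge\sqrt S$, and write $\alpha^*=\alpha_{j^*}$ and $\beta^*=\beta_{j^*}$. Then

$$\sqrt{S/T}\le C\alpha^*\le2\sqrt{S/T},\qquad\beta^*\le16C\sqrt{S/T}.$$

If $j^*>J$, then $\beta^*>1/N$, so $T\le16NC\sqrt{ST}$ and there is nothing to prove. Assume from now on that $j^*\le J$.

Let $p_j$ be the probability that epoch $j$ starts, and let

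$$M_j=\sum_{t\in\text{epoch }j}\big(m_t-f_t(y_t)\big).$$

We bound the regret in three steps.

**The Credit Pays for Exploration.** The expected regret equals $\sum_j\mathbb EM_j$ plus the left side of (5.1) summed over all duels. Since $|I|\ge1/\alpha$, a duel on $I$ contributes at most $3\beta|I|$, minus half its expected credit.

In epoch $j$, the value of $\beta$ drawn for an interval (zero if no duel opens) has mean at most

$$\sum_{i\le J-j}2^{-i-1}\cdot2^i\beta_j\le N\beta_j/2.$$

The dyadic intervals have total length $NT$. So the terms $3\beta|I|$ of epoch $j$ sum to at most $\frac32N^2\beta_jTp_j$ in expectation.

For $j\ge1$, epoch $j$ starts only if epoch $j-1$ earned credit $Q_{j-1}$. Half of that credit is $2N^2\beta_jT$, which is at least $\frac32N^2\beta_jT+N\beta_jT$. Consequently,

$$\mathbb E\sum_{t=1}^T\big(f_t(x_t)-f_t(y_t)\big)\le2N^2\beta_0T+\sum_{j=0}^J\big(\mathbb EM_j-N\beta_jTp_j\big).\tag{5.3}$$

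The first term equals $16N^2C\sqrt T$. To bound the others, condition on the history up to the start $s$ of epoch $j$.

**Fast Epochs: $j\ge j^*$.** Each round calls the tracker with probability $1/2$. By (4.1),

$$\mathbb EM_j\le\frac{8N^2S}{\alpha_j}+N\beta_jT\le8N^2C\sqrt{ST}+N\beta_jT.\tag{5.4}$$

**Slow Epochs: $j<j^*$.** We show that such an epoch ends before its tracker accumulates much regret.

Imagine that the epoch runs until round $T$, ignoring the credit. This process agrees with the real one until the real epoch ends. Let $\mathcal G$ be generated by all the fair coins, together with the tracker's draws and the observations in the heads rounds.

The tracker changes only in heads rounds and at scheduled resets, and the adversary is oblivious. Hence

$$e_t\stackrel{\rm def}{=}\mathbb 1[\text{tails in round }t]\,\big(m_t-f_t(y_t)\big)$$

is $\mathcal G$-measurable for every $t\in[s,T]$. Given $\mathcal G$, the duels on disjoint intervals are independent. Also, $\mathbb EM_j=2\,\mathbb E\sum_{t\in\text{epoch }j}e_t$.

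Condition on $\mathcal G$ and put

$$r\stackrel{\rm def}{=}4N\Big(\frac{3N^2}{\alpha^*}+\frac{4\beta^*T}S\Big)=O\big(N^3C\sqrt{T/S}\big).$$

Cut $[s,T]$ into at most $2S$ pieces, each of length at most $2T/S$, on which the comparator is constant. Scan each piece from left to right. Complete a *stretch* as soon as some subinterval of the current stretch has $\sum e_t\ge r$, and then begin a new stretch.

Every subinterval of a stretch, complete or not, has sum at most $r+1\le2r$. So if $Z$ stretches are completed by the end of the real epoch, then

$$\sum_{t\in\text{epoch }j}e_t\le2r(Z+2S).\tag{5.5}$$

Each complete stretch contains a dyadic interval $I$ with $\sum_{t\in I}e_t\ge r/(2N)$. In particular, $|I|\ge1/\alpha^*$. With probability $\alpha_j/(2\alpha^*)$, a duel of rate $\alpha^*$ opens on $I$.

Suppose it does, and let $\tau$ be the round in which it closes. Each tails round up to $\tau$ calls this duel with probability $1/N$. Its randomness is independent of $\mathcal G$, so (5.2) holds conditionally and gives

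$$\mathbb E\sum_{t\in I,\,t\le\tau}e_t\le\frac{3N^2}{\alpha^*}+2\beta^*|I|\le\frac r{4N}.$$

The remainder $\sum_{t\in I,\,t>\tau}e_t$ therefore has expectation at least $r/(4N)$. It is at most $2r$, and it is zero unless the duel wins. So the duel wins with probability at least $1/(8N)$.

The complete stretches thus give independent trials, each earning credit $1/\alpha^*$ with probability at least $\alpha_j/(16N\alpha^*)$. The real epoch ends after at most $\lceil\alpha^*Q_j\rceil$ successes, and $\alpha^*Q_j\ge1$. The expected waiting time for that many successes gives

$$\mathbb E[Z\mid\mathcal G]\le2\alpha^*Q_j\cdot\frac{16N\alpha^*}{\alpha_j}=2^{11}N^3(C\alpha^*)^2T\le2^{13}N^3S.$$

By (5.5), $\mathbb EM_j=O(N^6C\sqrt{ST})$.

There are at most $N$ epochs. Substituting this bound and (5.4) into (5.3) proves Theorem 2. □

# 6 An Efficient Learner for Convex Losses

Theorem 1 follows from Theorem 2 and the next result. Let $L=\lceil c\ln(2dDT)\rceil$ for a sufficiently large absolute constant $c$. The constants hidden by $O(\cdot)$ in this section and Appendix A do not depend on $c$.

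**Theorem 6.1.** *Convex losses on $K$ admit a polynomial-time $C$-learner with $C=O(d^{3/2}L^4)$.*

For horizons $n\le d^3L^8$ the regret bound is trivial, so assume $n>d^3L^8$. Set

$$R=\sqrt{2d},\qquad\Lambda=L\sqrt d,\qquad V=d^2L^5,$$

$$\eta_1=\frac1{L^2\sqrt{dn}},\qquad\eta_0=\frac{\eta_1}\Lambda,\qquad\sigma_0=\frac1{RL},\qquad\sigma_1=\frac1{RL^2}.$$

The assumption on $n$ gives $\eta_1V\le1/L$ and $\Lambda/\eta_0\le n$.

**The Potential.** The state consists of a point $\mu$, a matrix $A$ with $\det A>0$, and a vector $b$ with $|b|<R/4$. Initially $\mu=b=0$ and $A=I/D$. For $y\in\mathbb R^d$, write

$$u=A(y-\mu),\qquad v=u+32b,\qquad\rho=\sqrt{R^2+|u|^2},$$

$$\Psi(y)\stackrel{\rm def}{=}R\rho+\langle b,u\rangle+16|b|^2-\ln\det A.$$

We sample through the map $x_\sigma(z)=\mu+A^{-1}(\sigma z-32b)$. Note that $y=x_\sigma(v/\sigma)$.

**The Update.** Given $z\in\mathbb R^d$ and a number $Y$, the procedure $\mathtt{Step}(\eta,\sigma,z,Y)$ computes

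$$g=Yz/\sigma,\qquad H=Y(zz^T-I),\qquad\varepsilon=\eta^2dL^3,$$

$$b'=b+\eta g,\qquad A'=\big((1-\varepsilon)I+2\eta H\big)A,\qquad\mu'=\mu-64\eta(A')^{-1}Hb.$$

Equivalently, $u'=(1-\varepsilon)u+2\eta Hv$ for every $y$. If $|b'|\ge R/4$, the procedure then *relaxes*: it sets $b'$ to $0$ and halves $A'$.

**Lemma 6.2.** *Let $(\eta,\sigma)$ be $(\eta_0,\sigma_0)$ or $(\eta_1,\sigma_1)$, and let $z\sim\mathcal N(0,I)$. Let $F:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz, with $|F(0)|\le1$. Suppose $Y\in[-1,1]$ vanishes when $|z|>\Lambda$, and $\mathbb E[Y\mid z]=F(z)$ outside an event of probability $2e^{-L}$. Then $\mathtt{Step}$ produces a valid state, and for every $y\in\mathbb R^d$,*

$$\mathbb E\big[\Psi'(y)-\Psi(y)\big]\le\eta\big(F(v/\sigma)-\mathbb EF(z)\big)+\eta^2V.$$

We prove this lemma in Appendix A.

**The Learner.** Let $K_0=\{z:x_{\sigma_0}(z)\in K\}$ and $h(z)=\mathrm{dist}(z,K_0)$. Evaluating $h$ takes one projection onto $K$. The learner repeats the following until it has played $n$ rounds.

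- **Test.** Draw $128L$ standard Gaussians. If at least a $3/16$ fraction have $h>1/4$, shrink. Otherwise, play.
- **Shrink.** Draw a fresh $z$ and set $Y=\mathbb 1[|z|\le\Lambda]\,(h(z)-h(0))/\Lambda$. Run $\mathtt{Step}(\eta_0,\sigma_0,z,Y)$. This uses no round of the game.
- **Play.** Draw a fresh $z$. If $|z|\le\Lambda$ and $x_{\sigma_1}(z)\in K$, play that point and let $Y$ be the observation. Otherwise play $0$ and set $Y=0$. Run $\mathtt{Step}(\eta_1,\sigma_1,z,Y)$.

After $n^3$ shrinks, the learner gives up and plays $0$ in all remaining rounds. Its running time is therefore polynomial.

*Proof of Theorem 6.1.* Fix a comparator $y^*\in K$. Let $\bar\Psi$ be the average of $\Psi(y)$ over $y=(1-\frac1n)y^*+\frac1n\xi$, with $\xi$ uniform in $\mathbb B$. Each such $y$ lies in $K$ and satisfies $f_t(y)\le f_t(y^*)+1/n$.

Initially $\bar\Psi=O(dL)$. By the symmetry of $\xi$ and the bound $\mathbb E|\xi_1|\ge\mathbb E\xi_1^2=1/(d+2)$, the average of $|u|$ is at least $\|A\|/(n(d+2))$. So in every state,

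$$\bar\Psi\ge\frac{\|A\|}{2n(d+2)}-d\ln\|A\|\ge-O(dL).\tag{6.1}$$

Let $p=\Pr[h(z)>1/4]$. Call a test *faulty* if it chooses to shrink when $p<1/8$, or to play when $p>1/4$. By Hoeffding's inequality, each test is faulty with probability at most $e^{-L}$. We stop the analysis at the first faulty test, or when the learner gives up.

*Shrink steps.* Here $\mathbb Eh\ge1/32$, while $h(v/\sigma_0)=0$ for every $y\in K$. Apply Lemma 6.2 with $F=(h-h(0))/\Lambda$. The expected change of $\bar\Psi$ is at most

$$-\frac{\eta_0}{32\Lambda}+\eta_0^2V\le-\frac{\eta_0}{64\Lambda}\le-\frac1{64n}.$$

*Play steps.* Here the convex set $K_0+\frac14\mathbb B$ has Gaussian measure at least $3/4$. It must contain $\frac12\mathbb B$, since otherwise it would lie in a halfspace of measure below $0.7$. Hence $K_0\supseteq\frac14\mathbb B$.

The function $h$ is $1$-Lipschitz with median at most $1/4$. By Gaussian concentration, with probability at least $1-e^{-L}$,

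$$z\in K_0+\big(\tfrac14+\sqrt{2L}\big)\mathbb B\subseteq\big(2+4\sqrt{2L}\big)K_0\subseteq\tfrac L2K_0.$$

The function $\tilde f=f_t\circ x_{\sigma_1}$ is convex and $[0,1]$-valued on $LK_0$. Each point of $\frac L2K_0$ is the center of a unit ball inside $LK_0$, so the subgradients of $\tilde f$ there have norm at most $1$.

Let $F$ be the supremum of the tangent affine functions of $\tilde f$ at points of $\frac L2K_0$. Then $F$ is convex and $1$-Lipschitz. It equals $\tilde f$ on $\frac L2K_0$ and is at most $\tilde f$ on $LK_0$.

Since also $\Pr[|z|>\Lambda]\le e^{-L}$, Lemma 6.2 applies. We have $F(v/\sigma_1)\le f_t(y)$ for $y\in K$. By Cauchy–Schwarz on the exceptional event,

$$\mathbb Ef_t(x_t)\le\mathbb EF(z)+O(\sqrt d\,e^{-L/2})\le\mathbb EF(z)+1/n.$$

The expected change of $\bar\Psi$ is therefore at most

$$\eta_1\big(f_t(y^*)-\mathbb Ef_t(x_t)+2/n\big)+\eta_1^2V.$$

This argument only requires $f_t$ to be chosen before $z$, so it allows an adaptive adversary.

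*Summing the steps.* Let $\mathsf R$ be the regret and $Z$ the number of shrinks up to the stopping time. Using (6.1) and $n\eta_1^2V=dL$, we get

$$\eta_1(\mathbb E\mathsf R-2)+\frac{\mathbb EZ}{64n}\le O(dL).$$

Thus $\mathbb E\mathsf R\le O(d^{3/2}L^3\sqrt n)$. Since $\mathsf R\ge-n$, the same inequality gives $\mathbb EZ=O(n^2)$.

By Markov's inequality and a union bound over the tests, the analysis stops early with probability at most $O(1/n)+(n^3+n)e^{-L}=O(1/n)$. That event adds $O(1)$ to the expected regret. □

# Appendix

**Appendix roadmap.** Appendix A proves Lemma 6.2. Appendix B proves Corollary 3 and the lower bounds.

## A Missing Proofs in Section 6

We first show that the first-order change of the potential is controlled at every point of $\mathbb R^d$.

**Lemma A.1.** *Let $F$ be convex and $1$-Lipschitz, let $a\in\mathbb R^d$, and let $|q|\le3/L$. Define*

$$\Pi(z)=\langle z,a\rangle+q^T(zz^T-I)a-2(|z|^2-d).$$

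*Then, for $z\sim\mathcal N(0,I)$,*

$$\mathbb E[F\,\Pi]\le F(a)-\mathbb EF+O\big(e^{-L/2}(|a|+\sqrt d)\big).$$

*Proof.* By Gaussian integration by parts,

$$\bar g\stackrel{\rm def}{=}\mathbb E[Fz]=\mathbb E\nabla F,\qquad\bar H\stackrel{\rm def}{=}\mathbb E[F(zz^T-I)]=\mathbb E[z\nabla F^T].$$

Thus $\mathbb E[F\Pi]=\langle\bar g,a\rangle+q^T\bar Ha-2\,\mathrm{Tr}\bar H$.

Let $\Gamma_a(z)=F(a)-F(z)-\langle\nabla F(z),a-z\rangle$, which lies in $[0,2|a-z|]$. Direct computation gives

$$\mathbb E\Gamma_a=F(a)-\mathbb EF-\langle\bar g,a\rangle+\mathrm{Tr}\bar H,\qquad\mathbb E[\langle q,z\rangle(\Gamma_a-\Gamma_0)]=-q^T\bar Ha.$$

Since $F(0)\le\mathbb EF$, it follows that

$$\mathbb E\big[(1+\langle q,z\rangle)\Gamma_a+(1-\langle q,z\rangle)\Gamma_0\big]\le F(a)-\mathbb EF-\mathbb E[F\Pi].$$

The integrand on the left is nonnegative unless $|\langle q,z\rangle|>1$, which has probability at most $2e^{-L^2/18}\le e^{-L}$. Its second moment is $O(|a|^2+d)$. Cauchy–Schwarz finishes the proof. □

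*Proof of Lemma 6.2.* Put $X=-\varepsilon I+2\eta H$. We have $\eta\le1/(d^2L^6)$, and $Y=0$ for $|z|>\Lambda$. Therefore

$$\varepsilon\le\eta,\qquad\|X\|\le\varepsilon+2\eta\Lambda^2\le\tfrac12,\qquad\eta|g|\le R/4.$$

So $\det A'>0$ and $|b'|\le R/2$, and the state is valid after relaxing.

**Relaxing does not increase $\Psi$.** Suppose $R/4\le|b|\le R/2$. Then

$$R\rho+\langle b,u\rangle+16|b|^2\ge R\rho/2+R^2.$$

After relaxing, these terms equal $R\sqrt{R^2+|u|^2/4}$, which is at most $(R\rho+R^2)/2$ by convexity. Meanwhile $-\ln\det A$ grows by $d\ln2\le R^2/2$. It thus suffices to analyze the update before relaxing.

**Expanding the potential.** Let $\delta=u'-u=-\varepsilon u+2\eta Hv$ and $\theta=Ru/\rho+b$. Then

$$|\theta|\le\tfrac54R,\qquad|v|\le9\rho,\qquad\langle\theta,u\rangle\ge R\rho/2-R^2.$$

Concavity of the square root and the bound $\|X\|\le\frac12$ give, respectively,

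$$\rho'\le\rho+\frac{2\langle u,\delta\rangle+|\delta|^2}{2\rho},\qquad\ln\det(I+X)\ge\mathrm{Tr}X-\|X\|_F^2.$$

Define $\Pi$ as in Lemma A.1, with $a=v/\sigma$ and $q=2\sigma\theta$. Then $Y\Pi(z)=\langle g,v\rangle+2\theta^THv-2\,\mathrm{Tr}H$, and

$$\Psi'-\Psi\le\eta Y\Pi(z)-\varepsilon\langle\theta,u\rangle+\varepsilon d+\frac{R|\delta|^2}{2\rho}+\eta\langle g,\delta\rangle+16\eta^2|g|^2+\|X\|_F^2.\tag{A.1}$$

**The first-order term.** We have $|q|\le3/L$ and $|a|\le9L^2R\rho$. The difference $\mathbb E[Y\mid z]-F(z)$ vanishes outside an event of probability $2e^{-L}$, and is at most $2+|z|$ in absolute value. Also, $(\mathbb E\Pi^4)^{1/4}=O(|a|+\sqrt d)$. Hölder's inequality and Lemma A.1 give

$$\mathbb E[Y\Pi]\le F(a)-\mathbb EF+O(\sqrt d\,L^2e^{-L/2})R\rho\le F(a)-\mathbb EF+\eta R\rho.$$

The last step uses $\eta\ge1/(dL^3\sqrt T)$ and the choice of $L$.

**The second-order terms.** Since $|Y|\le1$,

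$$\mathbb E|g|^2\le dR^2L^4,\qquad\mathbb E|Hv|^2\le(d+1)|v|^2,\qquad\mathbb E\|H\|_F^2\le d^2+d.$$

In particular, $\mathbb E|\delta|^2=O(\eta^2d\rho^2)$. By Cauchy–Schwarz, the last four terms of (A.1) have total expectation at most $O(\eta^2dL^2)R\rho+O(\eta^2d^2L^4)$.

Altogether,

$$\mathbb E[\Psi'-\Psi]\le\eta(F(a)-\mathbb EF)+\big(O(\eta^2dL^2)-\tfrac\varepsilon2\big)R\rho+\varepsilon(R^2+d)+O(\eta^2d^2L^4).$$

Recall that $\varepsilon=\eta^2dL^3$. For large $L$, the coefficient of $R\rho$ is negative, and the last two terms sum to at most $\eta^2V$. □

## B Dynamic Regret and Lower Bounds

*Proof of Corollary 3.* For any $S$, greedily cut $[T]$ into at most $S$ intervals, each with internal variation at most $\Delta/S$. On each interval, a minimizer of the first loss is within $2\Delta/S$ of optimal in every round. (If no minimizer exists, take a limit of near-minimizers.) So the dynamic regret is at most $\mathsf{Reg}(S)+2\Delta T/S$.

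For Lipschitz losses, cut by path length instead, and freeze the comparator on each interval. This gives $\mathsf{Reg}(S)+GPT/S$.

Let $W$ be $\Delta$ or $GP$, and apply Theorem 1 with $S=\max\{1,\lceil W^{2/3}T^{1/3}/d\rceil\}$. If this exceeds $T$, the claimed bound is trivial. □

The lower bound is a standard two-point argument of the kind used in [BGZ15].

**Proposition B.1.** *Let $K=[-1,1]$ and $\omega\in(0,1]$. For every algorithm, there are $\frac14$-Lipschitz convex losses with Bernoulli observations, and a comparator, such that*

$$S\le1+2\omega^2T,\qquad\Delta\le\omega^3T,\qquad P\le4\omega^3T,$$

*and the expected regret is at least $\omega T/50$.*

*Proof.* Use blocks of $\lfloor\omega^{-2}\rfloor$ rounds. In each block, draw $y\in\{\pm\omega\}$ uniformly and independently. Use the loss $(1+|x-y|)/4$ and the comparator $y$. There are at most $2\omega^2T$ changes, which gives the three stated bounds.

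The two possible losses take values in $[\frac14,\frac34]$ and differ by at most $\omega/2$. Each observation therefore contributes at most $4\omega^2/3$ to the KL divergence. By Pinsker's inequality, the two laws of a block are within total variation $\sqrt{2/3}<0.82$.

Hence, in each round, $x_ty\le0$ with probability at least $0.09$. Each such round costs at least $\omega/4$. □

Solving for $\omega$ gives the lower bounds $\Omega(\sqrt{ST})$ for $S\ge2$, $\Omega(\Delta^{1/3}T^{2/3})$, and $\Omega(P^{1/3}T^{2/3})$.
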